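# Vehicle Routing with Synchronized Visits and Stochastic Service Times: Uncomputability of the Asymptotic Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies large vehicle routing problems with synchronized visits (VRPS) in which routes are fixed before independent random service times are revealed. When the demand of finitely many customer classes is multiplied by $N$, the optimal expected cost divided by $N$ converges. Without synchronization, or without randomness, the limit is the value of a linear program. We prove that with both features no algorithm computes it from the instance, regardless of running time. This holds with two vehicle types, a single location, at most seven visits per route, and service times that are constant or depend on one fair coin. If fleet sizes are given, the limit cannot be approximated within any constant factor. If vehicles are hired at a cost, it cannot be approximated within any additive constant. For given fleets, it follows that every procedure producing lower bounds proportional to demand is arbitrarily weak on some instance, and that no computable function bounds the size of the groups of interdependent routes needed in near-optimal plans. We also construct one computable, countably supported distribution of customers in the unit disk whose optimal cost per customer converges almost surely to a noncomputable number. The proofs use delay propagation to encode the nonlocal games behind the refutation of the Aldous–Lyons conjecture.

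**Keywords:** vehicle routing with synchronized visits • stochastic service times • asymptotic analysis • set partitioning • undecidability

## 1. Introduction

In many routing and scheduling problems, a service can begin only when two different vehicles or workers are present. A delay on one route then passes to others, which makes the routes interdependent (Drexl 2012). Hashemi Doulabi, Pesant, and Rousseau (2020) introduced the two-stage stochastic version of this problem, with applications to home healthcare and operating rooms. Their branch-and-cut algorithm solves instances with about 15 patients or 20 surgeries, and they observe that random durations aggravate the interdependence. A basic question is whether the methods that handle large routing problems can handle this combination.

Each feature alone fits the set-partitioning framework. With random durations, a column carries the expected cost of a route (Taş et al. 2014, Errico et al. 2016). With deterministic synchronization, a master problem coordinates start times (Ioachim et al. 1999; van Montfort, Leitner, and Paradiso 2026). Asymptotic analysis supports this framework. In the tradition of Beardwood, Halton, and Hammersley (1959), Bramel and Simchi-Levi (1996, 1997) characterized the limiting cost per customer for routing with time windows. They also proved that the relative gap of the set-covering relaxation vanishes as the number of customers grows.

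Known obstacles for stochastic schedules typically concern running time, such as the #P-hardness of evaluating a project network (Hagstrom 1988). Undecidability is known for the stability of queueing systems, which involves an unbounded time horizon (Gamarnik 2002).

The closest earlier results come from another area. Strengthening the theorem MIP* = RE of Ji et al. (2020), Bowen et al. (2024) and Bowen, Chapman, and Vidick (2025) refuted the Aldous–Lyons conjecture. They showed that the best value of a local test on finite edge-labeled graphs cannot be computed to a prescribed accuracy. Lyons, Terlov, and Vidnyánszky (2025) proved that no computable bound exists on the size of a graph approximating given local statistics. Wydaeghe (2026) used MIP* = RE to prove that Gaussian network capacity is uncomputable. The graph results allow arbitrary local tests or statistics, whereas a routing plan is evaluated only through the delays it creates.

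To our knowledge, the asymptotic optimal cost of stochastic VRPS has not been studied. Our contributions are the following.

- We prove that this cost is uncomputable, even with two vehicle types at one location. With given fleets, it cannot be approximated within any constant factor (Theorem 1). Removing synchronization or randomness gives a linear program.
- For given fleets, we show that no computable family of lower bounds proportional to demand has a constant-factor guarantee. The same holds for decompositions into independent groups of computably bounded size (Theorem 2).
- We construct a computable, countably supported planar customer distribution whose limiting cost per customer is a noncomputable number (Theorem 3).

The undecidability itself comes from Bowen, Chapman, and Vidick (2025). The new steps are a partition problem with an arbitrarily large multiplicative gap and its realization by propagating delays. Our instances have very many customer classes and time slots. The results are worst-case statements about the limit, and every finite instance can of course be solved by enumeration.

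Section 2 defines the problem, and Section 3 treats the cases given by linear programs. Sections 4 and 5 develop the partition problem and the routing instances. Section 6 presents the theorems, and Section 7 concludes. All proofs except that of Theorem 1 appear in the appendix.

## 2. Problem Definition

An *instance* has a horizon of $T$ time slots, finitely many vehicle types, and finitely many customer classes. Class $i$ has a positive integer demand $n_i$, a nonempty set $\mathcal R_i$ of required vehicle types, a time window $[e_i,l_i]$, and a random service time $S_i\ge1$. The law of a travel time depends on the classes of its endpoints. All durations are integer valued, with finite support and rational probabilities. Durations of different services and trips are independent.

A *plan* fixes the routes and their departure times, so that each customer of class $i$ lies on one route of each type in $\mathcal R_i$. Service starts at the later of $e_i$ and the arrival of the last required vehicle. A plan is feasible if its routes together form no directed cycle of customers and all vehicles return by $T$ with probability one. A start at time $t$ incurs the *delay cost* $(t-l_i)^+$. There may also be nonnegative rational costs for hiring, travel, waiting, and overtime, as well as vehicle capacities, forbidden arcs between classes, and fleet limits $f_r$.

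Apart from the optional fleet limits, this is the model of Hashemi Doulabi, Pesant, and Rousseau (2020), with the product space as its scenario set. We do not impose their additional inequality (20). Applied to every customer subset, it would exclude two vehicles that separate and later meet again, which their problem definition allows.

Let $z(N)$ be the optimal expected cost when all demands and fleet limits are multiplied by $N$. We consider only instances with $z(1)<\infty$. The union of two plans is a plan, so $z$ is subadditive, and Fekete's lemma gives the *asymptotic optimal cost*

$$z^*=\lim_{N\to\infty}\frac{z(N)}{N}=\inf_{N\ge1}\frac{z(N)}{N}.\tag{1}$$

Each $z(N)$ is computable by enumeration. Hence $z^*$ can always be approached from above.

We call an instance *elementary* if it satisfies the following conditions.

- There are two vehicle types, and all travel times are zero.
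- There are no travel, waiting, or overtime costs, no capacities, and no forbidden arcs.
- Each service time is a constant, or a constant plus a fair coin with values 0 and 1.

A *fixed-fleet* instance has fleet limits and no hiring cost. A *hiring* instance has no fleet limits and charges $F$ per vehicle.

A small example shows where the difficulty arises. Two nurses share a visit that overruns by one slot with probability $1/2$. Each then makes a separate visit, followed by another shared visit, with no slack. Take two copies of this instance. If the same nurses meet again, each final visit is late with probability $1/2$. If they exchange partners, the probability is $3/4$. The routes visit the same classes in both plans, so the cost depends on how they are connected.

## 3. Three Cases Given by Linear Programs

The next proposition serves as a benchmark. It follows from standard arguments in the spirit of Bramel and Simchi-Levi (1997).

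**Proposition 1.** *Each of the following is the value of a finite rational linear program computable from the instance:*

*(a) the limit $z^*$, if every customer requires one vehicle;*

*(b) the limit $z^*$, if all durations are deterministic;*

*(c) the analogous limit for an elementary hiring instance, if vehicles are hired and assigned during the day using only past observations.*

For elementary hiring instances, uncomputability therefore requires synchronization, randomness, and routes fixed in advance, all at once.

## 4. A Partition Problem

### 4.1. Block Systems

A *block system* consists of a finite label set $\Sigma$, disjoint finite index sets $U$ and $V$, and a rational probability distribution $\mu$ on $U\times V$. For each $q\in U\cup V$, it also has a family $\mathcal B_q$ of nonempty subsets of $\Sigma$, called *shapes*.

A *configuration* is a finite nonempty set $\Omega$ of labeled points together with a partition $\mathcal C_q$ of $\Omega$ for each $q$. The labeling must map every block of $\mathcal C_q$ bijectively onto a shape in $\mathcal B_q$. Let $t_u(C)$ be the number of blocks of $\mathcal C_u$ that meet $C$. The *scatter* of the configuration is

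$$\sum_{u,v}\mu(u,v)\sum_{C\in\mathcal C_v}\frac{|C|}{|\Omega|}\,t_u(C).\tag{2}$$

It lies between 1 and $|\Sigma|$. It equals 1 exactly when $\mathcal C_v$ refines $\mathcal C_u$ whenever $\mu(u,v)>0$.

The *census* $c$ records the number $c_\sigma$ of points with label $\sigma$ and the number $c_{qB}$ of blocks of $\mathcal C_q$ with shape $B$. It satisfies

$$c_\sigma=\sum_{B\in\mathcal B_q:\ \sigma\in B}c_{qB}\qquad \sigma\in\Sigma,\ q\in U\cup V.\tag{3}$$

Conversely, every nonzero nonnegative integer solution of (3) is a census: for each $q$, distribute the points of each label among the blocks that need that label. We write $\operatorname{sc}(c)$ for the least scatter of a configuration with census $c$.

### 4.2. Nonlocal Games

A *measurement* is a finite family of positive semidefinite matrices summing to the identity. It is *projective* if these matrices are orthogonal projections. All spaces are finite dimensional, and $\tau$ denotes the trace divided by the dimension.

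A *synchronous game* has a finite question set $X$, answer sets $\{0,1\}^{\Lambda(x)}$, a rational distribution $\mu_0$ on $X\times X$, and a set of accepted answer pairs for each question pair. Equal questions require equal answers. Its *value* is the supremum of

$$\mathbb E_{(x,y)\sim\mu_0}\sum_{(a,b)\text{ accepted}}\tau(P^x_aP^y_b)\tag{4}$$

over projective measurements $(P^x)_{x\in X}$ on a common space.

A *projection game* $H$ has question sets $U,V$, a distribution $\mu$ on $U\times V$, answer sets $\mathcal A_q$, and maps $\pi_{uv}:\mathcal A_u\to\mathcal A_v$ for $\mu(u,v)>0$. Its *entangled value* is

$$\operatorname{val}^*(H)=\sup\ \mathbb E_{(u,v)\sim\mu}\sum_{a\in\mathcal A_u}\big\langle\psi,(A^u_a\otimes B^v_{\pi_{uv}(a)})\psi\big\rangle,$$

where the supremum is over unit vectors $\psi$ and measurements $A^u,B^v$. The game $H^{\otimes k}$ draws $k$ independent question pairs and applies the maps coordinatewise.

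We use three known results.

**Fact 1** (Bowen, Chapman, and Vidick 2025, theorems 1.1 and 2.31). *From a Turing machine $M$, one can compute a synchronous game with the following properties. If $M$ does not halt, the value is at most $1/2$. If $M$ halts, there are a finite set $\Omega_0$ and, for each $x$, commuting signed permutation matrices $O_{x,1},\dots,O_{x,\Lambda(x)}$ on $\mathbb R^{\Omega_0}$ with square $I$, such that*

$$P^x_a=\prod_j\frac{I+(-1)^{a_j}O_{x,j}}2$$

*makes (4) equal to 1, and $P^x$ commutes with $P^y$ whenever $\mu_0(x,y)>0$.*

**Fact 2** (Dinur, Steurer, and Vidick 2015, theorem 1). *There are absolute constants $C_1,C_2>0$ such that every projection game satisfies*

$$\operatorname{val}^*(H^{\otimes k})\le\big(1-C_1(1-\operatorname{val}^*(H))^{C_2}\big)^{k/2}.$$

**Fact 3** (de la Salle 2022, theorem 1.2, for matrices). *For every measurement $B$, there is a projective measurement $P$ on the same space with*

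$$\sum_a\tau\big((B_a-P_a)^2\big)\le9\Big(1-\sum_a\tau(B_a^2)\Big).$$

### 4.3. An Undecidable Gap

Let $G$ be a synchronous game in which every question pair of positive probability has an accepted answer pair. We associate with it the standard projection game $H_0$. The first player receives $(x,y)\sim\mu_0$ and returns an accepted pair. The second receives $x$ or $y$, each with probability $1/2$, and must return the corresponding coordinate.

**Lemma 1.** *If $G$ has value at most $1/2$, then $\operatorname{val}^*(H_0)\le1-10^{-12}$.*

Lemma 1 is a form of the rounding results of Vidick (2022), which use a truncation argument of Connes (1976). We include a proof for completeness.

**Lemma 2.** *From a Turing machine $M$ and an integer $K\ge1$, one can compute a block system with the following properties. If $M$ halts, some configuration has scatter 1. Otherwise, every configuration has scatter at least $K$.*

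The labels in Lemma 2 describe small measurements, which a configuration assembles into a strategy for a repetition of $H_0$. This strategy wins with probability at least the reciprocal of the scatter.

A routing instance must specify its demands, but the census of a good configuration is unknown. The next lemma resolves this.

**Lemma 3.** *From a block system, one can compute a finite, possibly empty, list of censuses with the following property. If some configuration has scatter 1, then $\operatorname{sc}(Nc)\le2$ for some listed $c$ and some integer $N\ge1$.*

## 5. Construction of the Routing Instances

### 5.1. Timetables

A *timetable* has nodes $0,1,\dots,h$ and finitely many customer classes. Class $i$ is an arc from node $\alpha_i$ to node $\beta_i>\alpha_i$, with demand $n_i$ and required types $\mathcal R_i\subseteq\{1,2\}$. For each type $r$, the demands of the classes requiring $r$ must form a flow from 0 to $h$. Let $f_r$ be the value of this flow.

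Each class has a *perturbation* $\xi_i$, which is an integer constant or a fair coin. Let the integer $\bar\xi\ge1$ bound all $|\xi_i|$, and put $\Delta=h\bar\xi$. Each class also has a *tolerance* $\theta_i\in\{0,\dots,\Delta\}$. With $W=4\Delta h^22^h$, the timetable defines an elementary instance by

$$e_i=W\alpha_i,\qquad l_i=e_i+\theta_i,\qquad S_i=W(\beta_i-\alpha_i)+\xi_i,\qquad T=Wh+\Delta.$$

A route is *regular* if it departs at time 0 and its classes form a path from 0 to $h$. A plan is regular if all its routes are. In a regular plan, the *lag* $\delta_j$ of customer $j$, defined as its start time minus $e_j$, satisfies

$$\delta_j=\max\big(\{0\}\cup\{\delta_i+\xi_i:\ i\text{ immediately precedes }j\text{ on a route}\}\big).\tag{5}$$

Let $z_{\rm reg}(N)$ be the least expected delay cost of a regular plan for $N$ times the demand.

**Lemma 4.** *Regular plans exist and are feasible. With fleet limits $f_1,f_2$, we have $z(N)=z_{\rm reg}(N)$. In the hiring version with any $F\ge W$, we have $z(N)=FN(f_1+f_2)+z_{\rm reg}(N)$.*

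### 5.2. The Timetable of a Census

Fix a block system and a census $c$. Write $U=\{1,\dots,m\}$, and let $D$ be a common denominator of $\mu$. For integers $L_u$, define

$$p_u=2^{-L_u},\qquad Y_u=\big(\operatorname{Bin}(L_u,\tfrac12)-L_u+u\big)^+.$$

Choose $|\Sigma|\le L_1<\dots<L_m$ successively so that

$$m|\Sigma|\,\mathbb EY_u\le p_{u-1}\qquad u=2,\dots,m.\tag{6}$$

This is possible because $\mathbb EY_u\to0$ as $L_u\to\infty$. We have $0\le Y_u\le u$ and $\mathbb P(Y_u=u)=p_u$. Larger indices thus produce longer but much rarer lags, so a suitable tolerance isolates the effect of each index.

We build the timetable from three kinds of components.

- A *stop* is a class whose two nodes belong to no other stop and differ from 0 and $h$.
- An *itinerary* is a sequence of stops with a vehicle type and a multiplicity. It contributes *links* from node 0 to its first stop, between consecutive stops, and from its last stop to node $h$. A link is a class requiring only that type, with demand equal to the multiplicity. Links with equal endpoints and type are merged by adding their demands.
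- A *chain* with stops $s_1,\dots,s_k$ is a relay of short itineraries. It consists of the type 1 itineraries $(g_j,s_j,g'_j)$ and the type 2 itineraries $(g'_j,g_{j+1})$, where the $g_j,g'_j$ are new synchronized stops and $g_1,g'_k$ are omitted. These itineraries have a common multiplicity, which is also the demand of each stop.

Table 1 lists the chains. Unless stated otherwise, a stop requires only type 1, and every class has perturbation 0 and tolerance $\Delta$.

**Table 1.** Chains of the timetable

| Chain | Multiplicity | Stops, in order |
|---|---|---|
| Source $(u,B)$, $B\in\mathcal B_u$ | $c_{uB}$ | $L_u$ stops perturbed by fair coins; one stop with perturbation $u-L_u$; synchronized stops $[u,B,\sigma]$ for $\sigma\in B$ |
| Point $\sigma\in\Sigma$ | $c_\sigma$ | Synchronized stops $[\sigma,u]$ for $u\in U$; synchronized stops $[\sigma,v]$ for $v\in V$ |
| Sink $(v,B)$, $B\in\mathcal B_v$ | $c_{vB}$ | Synchronized stops $[v,B,\sigma]$ for $\sigma\in B$; for each $u$, exactly $D\mu(u,v)\lvert B\rvert/p_u$ *meter* stops with tolerance $u-1$ |

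The chains are joined by type 2 itineraries called *couriers*. For each source $(u,B)$ and each $\sigma\in B$, there is a courier $([u,B,\sigma],[\sigma,u])$ of multiplicity $c_{uB}$. For each sink $(v,B)$ and each $\sigma\in B$, there is a courier $([\sigma,v],[v,B,\sigma])$ of multiplicity $c_{vB}$. Components of multiplicity zero are omitted.

Number the nodes along the source chains, then the point chains, then the sink chains, and take $\bar\xi=L_m$. All arcs point forward. Flow conservation for type 2 at $[\sigma,q]$ is equation (3), and it is immediate elsewhere. The construction therefore gives a timetable.

**Lemma 5.** *Every regular route of this timetable has at most seven customers. With $Q=D\sum_\sigma c_\sigma$, every $N\ge1$ satisfies*

$$\frac Q2\operatorname{sc}(Nc)\le\frac{z_{\rm reg}(N)}N\le2Q\operatorname{sc}(Nc).$$

## 6. Uncomputability Results

### 6.1. The Asymptotic Optimal Cost

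**Theorem 1.** *From a Turing machine $M$ and an integer $K\ge1$, one can compute a finite list of elementary fixed-fleet instances, each with a positive integer $Q$ and with $z^*>0$, such that:*

- *if $M$ halts, some listed instance has $z^*\le4Q$;*
- *if $M$ does not halt, every listed instance has $z^*\ge KQ/2$.*

*Consequently, for every integer $\kappa\ge1$:*

*(a) no algorithm returns, for every elementary fixed-fleet instance, a rational $\zeta$ with $z^*\le\zeta\le\kappa z^*$;*

*(b) no algorithm returns, for every elementary hiring instance, a rational $\zeta$ with $|\zeta-z^*|\le\kappa$.*

*These statements remain true if each route is limited to seven customers.*

**Proof.** Apply Lemma 2, then Lemma 3, and construct the timetable of each listed census. By (1) and Lemmas 4 and 5, its fixed-fleet instance satisfies

$$\frac Q2\inf_N\operatorname{sc}(Nc)\le z^*\le2Q\inf_N\operatorname{sc}(Nc).$$

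This gives positivity and the two alternatives.

For (a), choose $K>8\kappa$. Then $M$ halts if and only if $\zeta\le4\kappa Q$ for some listed instance.

For (b), choose $K>8+4\kappa$ and use the hiring versions with $F=W$. By Lemma 4, $M$ halts if and only if $\zeta-F(f_1+f_2)\le(4+\kappa)Q$ for some listed instance.

Either algorithm would decide the halting problem. Finally, a limit of seven customers leaves every regular plan feasible, so it changes none of these optimal values. ∎

Part (a) also holds with forbidden arcs in place of fleet limits, and thus within the original formulation of Hashemi Doulabi, Pesant, and Rousseau (2020). It suffices to allow only the arcs that occur on regular routes and to set the hiring cost to zero.

### 6.2. Lower Bounds and Decomposition

A *bounding procedure* is an algorithm that, given an instance, prints a finite or infinite sequence of rationals $L$, each satisfying $NL\le z(N)$ for all $N$. Examples include any computable linear relaxation whose value is proportional to demand, and any computable hierarchy of such relaxations.

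A *cluster* of a plan is a maximal set of routes connected through shared customers.

**Theorem 2.** *Fix an integer $\kappa\ge1$, and consider elementary fixed-fleet instances with $z^*>0$.*

*(a) For every bounding procedure, there is an instance on which every printed bound is at most $z^*/\kappa$.*

*(b) For every computable integer function $\varphi$ of the instance, there is an instance with the following property. For every $N$, every feasible plan whose clusters have at most $\varphi$ customers costs at least $\kappa Nz^*$.*

By part (a), no computable choice of columns and cuts that scales with demand restores the asymptotic exactness of Proposition 1. For part (b), recall from (1) that clusters of some fixed size approach $z^*$ within any prescribed error. The required size is finite for each instance, but it has no computable bound.

### 6.3. Random Customers in the Plane

For the last result, time is continuous. The depot is at the origin, two types of vehicles travel at unit speed, and the horizon is 2. The cost is the number of vehicles plus the distance traveled plus the expected delay cost.

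Draw $n$ customers independently from a distribution on customer classes, each class having a location. The planner sees the classes but not the realized service times. Let $Z_n$ be the optimal expected cost.

**Theorem 3.** *There is a computable distribution on countably many customer classes in the unit disk, each with a constant service time or two equally likely service times, such that $Z_n/n$ converges almost surely to a noncomputable real number $\gamma$. An oracle for arbitrarily accurate approximations of $\gamma$ decides the halting problem.*

## 7. Conclusion

We studied VRPS with independent random service times and routes fixed in advance. Synchronization alone and randomness alone both lead to linear programs in the limit. Together they make the limit uncomputable, even at one location with short routes. A general guarantee for scalable bounds or decompositions must therefore restrict the instances, restrict the plans, or change the recourse, as in Proposition 1(c).

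Two questions remain open. For elementary hiring instances, we exclude additive approximation, but we do not know whether some fixed relative error is also unattainable. In addition, Theorem 3 uses countably many classes, and we do not know whether a single instance with finitely many classes can have a noncomputable $z^*$.

## Appendix. Proofs

Section A.1 proves Proposition 1. Sections A.2–A.6 prove Lemmas 1–5. Sections A.7 and A.8 prove Theorems 2 and 3.

### A.1. Proof of Proposition 1

**(a)** A column specifies a vehicle type, a departure time, and a feasible sequence of classes. There are finitely many columns because each service takes at least one slot. Each has a computable rational expected cost. Minimize total cost over nonnegative column weights that meet the demands exactly and respect the fleet limits.

Dividing the route counts of a plan by $N$ gives a feasible solution. Conversely, multiplying an optimal rational solution by a common denominator gives a plan. By (1), the value is $z^*$.

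**(b)** Let a column also specify feasible start times for its visits, and let it carry all costs except delay costs. Add variables $v_{it}\ge0$ with cost $(t-l_i)^+$ and $\sum_tv_{it}=n_i$. For each $r\in\mathcal R_i$, require the weight of type $r$ visits to class $i$ at time $t$ to equal $v_{it}$.

Every plan again gives a solution. Conversely, clear denominators and match visits with equal class and time. Start times increase along routes, so no directed cycle arises. Starting all services as early as possible, with the same departures, increases no cost.

**(c)** Use variables $v_{it}\ge0$ for $e_i\le t\le T-\max S_i$. Minimize $F(m_1+m_2)+\sum_{i,t}(t-l_i)^+v_{it}$ subject to

$$\sum_tv_{it}=n_i\quad\text{for all }i,\qquad\sum_{i:\,r\in\mathcal R_i}\ \sum_{t'\le t}\mathbb P(S_i>t-t')\,v_{it'}\le m_r\quad\text{for all }r,t.$$

Under any policy, a customer's duration is independent of its start time. The expected numbers of starts and hires, divided by $N$, therefore form a feasible solution.

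Conversely, round $Nv$ to integers while preserving demands, start services at these times, and hire whenever no vehicle is free. The number of busy vehicles of one type in a slot is a sum of independent indicators, with variance $O(N)$. Its expected maximum over the finitely many slots is at most $Nm_r+O(\sqrt N)$. ∎

### A.2. Proof of Lemma 1

Suppose a strategy for $H_0$ wins with probability $w\ge1-\delta$, where $\delta=10^{-12}$. We construct projective measurements that make (4) exceed $1/2$. For questions $(u,v)$, write $A_b=\sum_{a:\pi_{uv}(a)=b}A^u_a$ and $B_b=B^v_b$. Expectations are over the questions.

*Step 1: passing to the trace.* Let $s_i>0$ be the Schmidt coefficients of $\psi$, so that $\sum_is_i^2=1$. Compress all measurements to the Schmidt supports, and transpose those of the second player. Then $w=[A,B]$ for the inner product

$$[A,B]=\mathbb E\sum_{b,i,j}(A_b)_{ij}\overline{(B_b)_{ij}}\,s_is_j.$$

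Because $\sum_bA_b^2\preceq I$, we have $\mathbb E\sum|(A_b)_{ij}|^2s_i^2\le1$, and likewise for $B$. Hence $[A,A]\le1$, and the Cauchy–Schwarz inequality gives $[B,B]\ge w^2$. It follows that

$$\mathbb E\sum|(B_b)_{ij}|^2(s_i-s_j)^2\le2-2w^2\le4\delta.$$

Since $0\le s_is_j-\min(s_i,s_j)^2\le s_i|s_i-s_j|$, another application of Cauchy–Schwarz gives

$$\mathbb E\sum(A_b)_{ij}\overline{(B_b)_{ij}}\min(s_i,s_j)^2\ge w-2\sqrt\delta\ge1-\eta,\qquad\eta=3\sqrt\delta.$$

Let $\chi_\lambda$ project onto the coordinates with $s_i^2>\lambda$. The left side equals $\int_0^\infty\mathbb E\sum_b\operatorname{tr}(\chi_\lambda A_b\chi_\lambda B_b)\,d\lambda$, and $\int_0^\infty\operatorname{tr}\chi_\lambda\,d\lambda=1$. After compressing to the range of a suitable nonzero $\chi_\lambda$, we therefore have

$$\mathbb E\sum_b\tau(A_bB_b)\ge1-\eta.$$

*Step 2: making $B$ projective.* In the inner product $\mathbb E\sum_b\tau(A_bB_b)$, families of measurements have norm at most 1. Thus $1-\|B\|^2\le2\eta$. Fact 3 gives projective measurements $P^x$ with $\|P-B\|^2\le18\eta$. Hence

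$$\mathbb E\sum_b\tau(A_bP^v_b)\ge1-\eta-\sqrt{18\eta}>1-\tfrac1{64}.\tag{7}$$

*Step 3: evaluating $P$ in $G$.* Fix $u=(x,y)$. Consider families of matrices $(X_{ab})$ indexed by the accepted pairs, with squared norm $\sum\tau(X_{ab}^*X_{ab})$. The family $\phi=((A^u_{ab})^{1/2})$ is a unit vector. The maps

$$\Pi_1X=(P^x_aX_{ab}),\qquad\Pi_2X=(P^y_bX_{ab})$$

are orthogonal projections. Put $\iota_k=\|\phi-\Pi_k\phi\|^2$. Inequality (7) says that $\mathbb E(\iota_1+\iota_2)/2<1/64$.

The triangle inequality gives $\|\Pi_1\Pi_2\phi\|\ge1-\sqrt{\iota_1}-\sqrt{\iota_2}$. Using $A^u_{ab}\preceq I$ and $t^2\ge2t-1$, we obtain

$$\sum_{\text{accepted}}\tau(P^x_aP^y_b)\ge\sum_{\text{accepted}}\tau(A^u_{ab}P^y_bP^x_aP^y_b)=\|\Pi_1\Pi_2\phi\|^2\ge1-2\sqrt{\iota_1}-2\sqrt{\iota_2}.$$

By concavity of the square root, the average over $u$ exceeds $1-4/8=1/2$, a contradiction. ∎

### A.3. Proof of Lemma 2

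Compute the game $G$ of Fact 1. If some question pair of positive probability has no accepted answers, then $M$ does not halt. In that case, output a block system without shapes, which has no configuration.

Otherwise, Lemma 1 and Fact 2 let us compute $k$ such that $H=H_0^{\otimes k}$ has entangled value at most $1/K$ if $M$ does not halt. Take $U,V,\mu$ from $H$, and put $\Lambda=\max_x\Lambda(x)$ and $d=4^{\Lambda k}$.

*The block system.* Fix a set of $d(|U|+|V|)$ colors. A *$q$-pattern* is a nonempty set $J$ of colors together with a projective measurement $(E_a)_{a\in\mathcal A_q}$ on $\mathbb R^J$ whose entries lie in $d^{-1}\mathbb Z$. Entries of projections lie in $[-1,1]$, so the patterns form a finite computable set.

A *label* consists of a color and, for each $q$, a $q$-pattern $(J_q,E^q)$ whose color set contains that color. Whenever $\mu(u,v)>0$, we require

$$J_v\subseteq J_u,\qquad\Big(\sum_{a:\pi_{uv}(a)=b}E^u_a\Big)\Big|_{J_v\times J_v}=E^v_b\quad\text{for all }b.\tag{8}$$

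A shape in $\mathcal B_q$ is a set of labels that share one $q$-pattern $(J,E)$ and whose colors enumerate $J$ without repetition.

*Suppose $M$ halts.* The permutations underlying the matrices $O_{x,j}$ commute and have order at most two. Their orbits on $\Omega_0$ have size at most $2^\Lambda$. The measurement $P^x$ is block diagonal along these orbits, with entries in $2^{-\Lambda}\mathbb Z$.

Let $\mu_0(x,y)>0$. The matrices $O_{x,j}=\sum_a(-1)^{a_j}P^x_a$ commute with the matrices $O_{y,j'}$, so the joint orbits have size at most $4^\Lambda$. The products $P^x_aP^y_b$ are projections, block diagonal along the joint orbits, with entries in $4^{-\Lambda}\mathbb Z$. For rejected pairs they have trace zero and so vanish. They therefore form a projective measurement indexed by the accepted pairs.

Take $k$-fold tensor products. On $\Omega=\Omega_0^k$, we obtain partitions $\mathcal C_q$ into products of orbits, with blocks of size at most $d$. We also obtain block diagonal projective measurements $P^q$ with entries in $d^{-1}\mathbb Z$. Whenever $\mu(u,v)>0$, the partition $\mathcal C_v$ refines $\mathcal C_u$, and $\sum_{a:\pi_{uv}(a)=b}P^u_a=P^v_b$.

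Each point shares a block with fewer than $d(|U|+|V|)$ other points. Color the points greedily so that points sharing a block have different colors. The restriction of $P^q$ to a block, indexed by colors, is then a $q$-pattern. Label each point by its color and the patterns of its blocks. Condition (8) holds, and the resulting configuration has scatter 1.

*Suppose $M$ does not halt.* Consider any configuration. Colors identify each block of $\mathcal C_q$ with the color set of its pattern. The direct sum of these patterns is a real projective measurement $P^q$ on $\mathbb R^\Omega$.

Fix $(u,v)$ with $\mu(u,v)>0$, and put $R_b=\sum_{a:\pi_{uv}(a)=b}P^u_a$. For $C\in\mathcal C_v$, let $E_b$ be the restriction of $P^v_b$ to $C$. Let $\Pi_1,\dots,\Pi_t$ be the coordinate projections onto the $t=t_u(C)$ nonempty intersections of $C$ with blocks of $\mathcal C_u$.

By (8), the entries of $R_b$ and $E_b$ agree within each intersection. Between different intersections, the entries of $R_b$ vanish. Thus

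$$R_b|_{C\times C}=\sum_{j=1}^t\Pi_jE_b\Pi_j\succeq\frac{E_b}t.$$

The last step is the pinching inequality (Hayashi 2002), which follows from $\|\sum_jE_b^{1/2}\Pi_jy\|^2\le t\sum_j\|E_b^{1/2}\Pi_jy\|^2$. Since $\sum_b\operatorname{tr}(E_b^2)=|C|$, we get

$$\sum_b\tau(R_bP^v_b)\ge\sum_{C\in\mathcal C_v}\frac{|C|}{|\Omega|}\,\frac1{t_u(C)}.$$

The matrices are real symmetric, so the left side is the winning probability on $(u,v)$ with the state $|\Omega|^{-1/2}\sum_\omega e_\omega\otimes e_\omega$. Average over $\mu$ and apply Jensen's inequality. This shows that $\operatorname{val}^*(H)$ is at least the reciprocal of the scatter. The scatter is therefore at least $K$. ∎

### A.4. Proof of Lemma 3

The nonnegative solutions of (3) with $\sum_\sigma c_\sigma=1$ form a rational polytope. If it is empty, output the empty list. Otherwise, compute its vertices $g_1,\dots,g_\nu$ and put $\Gamma=2\nu|\Sigma|$. For each nonnegative integer vector $(k_j)$ with sum $\Gamma$, list a positive multiple of $\sum_jk_jg_j$ with integer entries.

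Let $g=\sum_j\lambda_jg_j$ be the normalized census of a configuration with scatter 1, written as a rational convex combination. Choose integers $k_j\ge(\Gamma-\nu)\lambda_j$ with sum $\Gamma$. Then

$$\frac1\Gamma\sum_jk_jg_j=\Big(1-\frac\nu\Gamma\Big)g+\frac\nu\Gamma g'$$

for a rational point $g'$ of the polytope. Clear denominators. Some multiple of the corresponding listed census is then realized by disjoint copies of the given configuration, together with another configuration containing a fraction $\nu/\Gamma$ of the points. By (2), the scatter of this union is at most $1+|\Sigma|\nu/\Gamma\le2$. ∎

### A.5. Proof of Lemma 4

Decomposing the two integer flows into paths gives a regular plan. Every regular plan uses $Nf_r$ routes of type $r$. It has no directed cycle, because $\alpha$ increases along routes. Induction in (5) gives $0\le\delta_j\le\bar\xi\alpha_j$. Hence all services finish by $T$, and each delay cost is at most $\Delta$.

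Take any feasible plan and set its departure times to zero, which preserves feasibility and increases no cost. We convert it into a regular plan that is no more expensive.

Call $\beta_i-\alpha_i$ the *span* of a customer. A route of total span at least $h+1$ takes time at least $(W-\bar\xi)(h+1)>T$. Every route therefore has span at most $h$, and at most $h$ customers.

The customers requiring type $r$ have total span $Nf_rh$. Thus the plan uses $Nf_r+g_r$ routes of type $r$ for some $g_r\ge0$. With $g=g_1+g_2$, at most $gh$ routes have span less than $h$. In the fixed-fleet version, $g=0$.

An irregular route of span $h$ has consecutive customers $i,j$ with $\beta_i>\alpha_j$, since otherwise its intervals would tile $[0,h]$ in order. Such a customer $j$ starts no earlier than $W\beta_i-\bar\xi$, so its delay cost is always at least $W-2\Delta$. Let $y$ be the number of these customers. Each lies on at most two routes, so there are at most $gh+2y$ irregular routes.

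For each type, the customers on the irregular routes of that type still form an integer flow from 0 to $h$. Replace those routes by a decomposition of this flow into regular routes. Call a customer *affected* if it lies on a replaced route or is reachable from such a customer in the new plan. Each customer has at most two immediate successors, and paths have at most $h$ customers. Hence at most $h2^h(gh+2y)$ customers are affected.

An unaffected customer has the same predecessors in both plans, and these are unaffected. By induction, its start time is unchanged. The $y$ late customers are affected. The change in cost is therefore at most

$$\Delta h2^h(gh+2y)-Fg-(W-2\Delta)y.$$

This is nonpositive, because $W\ge\Delta h^22^h$, $W-2\Delta\ge2\Delta h2^h$, and either $g=0$ or $F\ge W$. ∎

### A.6. Proof of Lemma 5

*Regular plans give configurations.* Each stop belongs to exactly one type 1 itinerary. Each synchronized stop is either first on all its type 2 itineraries or second on all of them. Thus every regular route follows an itinerary, and it has at most three stops and four links.

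In a regular plan, the routes of each chain join into disjoint copies of that chain. Let $\Omega$ be the set of copies of point chains, labeled by their $\sigma$. Couriers connect each copy of a source or sink chain $(q,B)$ to one point of each label in $B$. Declare these points a block of $\mathcal C_q$.

Each point has exactly one courier for each $q$, so we obtain a configuration with census $Nc$. Conversely, every configuration with this census arises by assigning the couriers accordingly.

*Lags.* We apply (5). A vehicle reaches its first stop through a link from node 0, so it brings no lag to that stop. Links and relay stops pass lags on unchanged.

In a copy of source $(u,B)$, all stops $[u,B,\sigma]$ therefore have the same lag, distributed as $Y_u$. These lags are independent over source copies. At its stops $[\sigma,v]$, a point has the largest lag of its $m$ sources. All meters of a sink block $C$ consequently have the lag

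$$Z_C=\text{the largest lag among the source blocks that meet }C.$$

Only meters incur delay costs, since all other tolerances equal $\Delta$.

*Meter costs.* Fix $u$, and let $t=t_u(C)$. Then $tp_u\le|\Sigma|2^{-|\Sigma|}\le1$. A meter with tolerance $u-1$ is late whenever one of the $t$ sources of index $u$ has lag $u$. Hence

$$\mathbb E(Z_C-u+1)^+\ge1-(1-p_u)^t\ge\frac{tp_u}2.$$

For the upper bound, $(Z_C-u+1)^+$ is at most the sum of $(Y-u+1)^+$ over the lags $Y$ of the sources meeting $C$. Sources of index less than $u$ contribute zero. Those of index $u$ contribute $tp_u$ in expectation. At most $|\Sigma|$ sources of each larger index meet $C$. By (6),

$$\mathbb E(Z_C-u+1)^+\le tp_u+|\Sigma|\sum_{u'>u}\mathbb EY_{u'}\le(t+1)p_u\le2tp_u.$$

A block $C\in\mathcal C_v$ has $D\mu(u,v)|C|/p_u$ such meters. Sum over $u$, $v$, and $C$. The expected delay cost lies between $\frac12D|\Omega|$ and $2D|\Omega|$ times the scatter. Since $D|\Omega|=NQ$, minimizing over regular plans proves the lemma. ∎

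### A.7. Proof of Theorem 2

**(a)** Suppose that the procedure eventually prints some $L>z^*/\kappa$ on every instance with $z^*>0$. Given $M$, run it on all instances of Theorem 1 with $K=8\kappa$.

If $M$ does not halt, each run eventually prints a bound greater than $4Q$. If $M$ halts, some run never does, because its bounds satisfy $L\le z^*\le4Q$. The nonhalting machines would thus be recursively enumerable, a contradiction.

**(b)** Increasing $\varphi$ strengthens the claim, so assume $\varphi\ge\sum_in_i$. Up to renaming customers within classes, there are finitely many feasible clusters with at most $\varphi$ customers. Use them as columns in the program of Proposition 1(a), each with its expected cost and its numbers of customers and vehicles.

This program is feasible because $z(1)<\infty$, and its value $\zeta$ is computable. Clearing denominators shows that $\zeta\ge z^*$. Every plan with clusters of the allowed size costs at least $N\zeta$.

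If the claim failed, we would have $z^*\le\zeta<\kappa z^*$ on every instance with $z^*>0$. This would decide the halting problem, as in the proof of Theorem 1(a). ∎

### A.8. Proof of Theorem 3

*The distribution.* Computably enumerate the timetables of Section 5.2 over all block systems and censuses. For timetable $j\ge1$, let $T_j$ be its horizon, $W_j$ its constant $W$, and $\mathbf n_j$ its demand vector, with total $|\mathbf n_j|$. Let $\phi_j$ be its value of $f_1+f_2$, and let $z_j^*$ be its fixed-fleet limit.

Put $\varepsilon_j=2^{-j-4}$, $r_j=1-\varepsilon_j$, and $\eta_j=2\varepsilon_j/T_j$. Place the classes of timetable $j$ at the site with radius $r_j$ and angle $2^{-j}$. Map slot time $t$ to $r_j+\eta_jt$, and scale service times by $\eta_j$. The original horizon becomes $[r_j,2-r_j]$, which is exactly the time a vehicle can spend at this site.

To draw a customer, choose $j$ with probability $2^{-j}$ and then a class in proportion to $\mathbf n_j$.

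*The sites do not interact.* For $i<j$, the corresponding points on the unit circle are at distance at least $2^{-i}/\pi>2(\varepsilon_i+\varepsilon_j)$. The two sites are therefore more than $\varepsilon_i+\varepsilon_j$ apart. A route visiting both would have length greater than 2, so each route serves one site.

At site $j$, a vehicle costs $1+2r_j$. The problem there is $\eta_j$ times the hiring version with $F=(1+2r_j)/\eta_j\ge T_j\ge W_j$. Let $Z^{(j)}(\mathbf m)$ be its optimal cost for a demand vector $\mathbf m$. By Lemma 4,

$$\gamma_j:=\lim_{N\to\infty}\frac{Z^{(j)}(N\mathbf n_j)}{N|\mathbf n_j|}=\frac{(1+2r_j)\phi_j+\eta_jz_j^*}{|\mathbf n_j|}.\tag{9}$$

Any customer can be served alone, without delay, at cost at most 6. Hence $0\le\gamma_j\le6$.

*Convergence.* Let $\mathbf m$ be the sampled demand at site $j$. Almost surely, $\mathbf m/n\to2^{-j}\mathbf n_j/|\mathbf n_j|$. Choose integers $N_\pm$ with $N_-\mathbf n_j\le\mathbf m\le N_+\mathbf n_j$ and $N_\pm/n\to2^{-j}/|\mathbf n_j|$. Serving surplus customers alone gives

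$$Z^{(j)}(N_+\mathbf n_j)-o(n)\le Z^{(j)}(\mathbf m)\le Z^{(j)}(N_-\mathbf n_j)+o(n).$$

Thus $Z^{(j)}(\mathbf m)/n\to2^{-j}\gamma_j$ almost surely. By the strong law of large numbers, the sites beyond $J$ contribute at most $6\cdot2^{-J}$ to $\limsup Z_n/n$. Letting $J\to\infty$, we obtain almost surely

$$\frac{Z_n}n\to\gamma=\sum_{j\ge1}2^{-j}\gamma_j.$$

*Noncomputability.* By (1), we can compute upper bounds converging to $\gamma_j$, uniformly in $j$. The tail bound then gives upper bounds converging to $\sum_{k\ne j}2^{-k}\gamma_k$.

Subtract these from lower approximations of $\gamma$ supplied by an oracle. The results are lower bounds converging to $2^{-j}\gamma_j$. We can therefore approximate every $\gamma_j$, and by (9) every $z_j^*$, to any prescribed accuracy. Theorem 1 with $K=10$ then decides the halting problem. In particular, $\gamma$ is not computable. ∎
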